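\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Timely Distributed Computation with Feedback:\\ Coding versus Repetition with One Task per Worker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a status update system whose packets are processed by a master node and $n$ straggling workers, each of which accepts one subpacket per update. For shifted exponential runtimes, Buyukates and Ulukus found that computation adds order $\frac{\log n}{n}$ to the average age under repetition and order $\frac1n$ under MDS coding. We determine how much of this gap remains as $n\to\infty$ when packets are arbitrarily divisible and the master node may assign workers after seeing earlier results. With runtime parameters $(c,\mu)$, exponential transmission delays of fixed rate $\lambda$, and a source that waits for each result, the minimum age over all adaptive repetition schemes is $\frac2\lambda+\frac{V+o(1)}{n}$, where $V=\min_{y>0}(c+\frac y\mu)\coth\frac y4$. Feedback does not improve MDS coding to first order, and the asymptotic gain of coding in excess age is less than $4$. Among runtimes that are bounded away from zero and have finite variance, the supremum of this gain is exactly $4$ for distributions with increasing failure rate, and exactly $\min_{y>0}y/(1-e^{-y/2})^2\approx4.91$ in general.
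\end{abstract}

\section{Introduction}

Age of information measures how stale the knowledge of a monitor is \cite{Kaul12}. When an update must be processed on many machines before it can be used, the slowest machines, called stragglers, contribute to the age. Repetition protects against stragglers for any computation that splits into independent parts. Maximum distance separable (MDS) codes protect better, but they require algebraic structure such as linearity.

Lee et al.\ \cite{Lee18} showed that, with $n$ workers and shifted exponential runtimes, MDS coding is faster than repetition by a factor of order $\log n$. Buyukates and Ulukus \cite{BU19} brought this comparison to status updating. With one subpacket per worker, they obtained an age of $\frac2\lambda+O(\frac{\log n}{n})$ for repetition and $\frac2\lambda+O(\frac1n)$ for MDS coding, where $\frac2\lambda$ is due to transmission. All of their schemes start every worker at once. In their model, however, communication inside the computation unit takes no time. The master node could therefore keep some workers in reserve and direct them to the parts of the update that turn out to be late.

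The closest analyses of delayed replication are \cite{Wang14,Wang15,Aktas19}, which are motivated by the backup tasks of MapReduce \cite{Dean08}. They keep the task sizes fixed and trade latency against machine time. For shifted exponential runtimes, one delayed launch of a fixed number of replicas still leaves a logarithmic term in the latency \cite[Theorem 2]{Wang15}. Work exchange \cite{Attia17} and rateless codes \cite{Mallick18} approach perfect load balancing, but they give each worker many assignments. To our knowledge, the best performance of adaptive repetition with the same resources as an MDS code, namely $n$ workers and one assignment each, has not been determined.

In this work, we determine it asymptotically. The master node may choose the start time, the size and the content of each uncoded subpacket as any function of the results received so far. Packets are arbitrarily divisible, and $\lambda$ and the runtime distribution are fixed as $n\to\infty$. We call the age above $\frac2\lambda$ the \emph{excess age}, and state the results for a source that waits for each result before sending again.

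For shifted exponential runtimes with parameters $(c,\mu)$, we show that $r$ rounds of assignments, for fixed $r$, give a minimum excess age asymptotic to $\frac{L_r}{\mu n}$, where $L_r$ is the $r$-fold iterated logarithm of $n$. With no limit on the rounds, the minimum excess ages of repetition and of coding are asymptotic to $\frac Vn$ and $\frac\tau n$, where
\begin{align}
V=\min_{y>0}\left(c+\frac y\mu\right)\frac{(1+e^{-y/2})^2}{1-e^{-y}},\qquad
\tau=\min_{y>0}\left(c+\frac y\mu\right)\frac{1}{1-e^{-y}}. \label{intro}
\end{align}
Thus the logarithmic gain of coding falls to a constant strictly between $1$ and $4$, and no adaptive repetition scheme reduces it further. We then consider all runtime distributions that are bounded away from zero and have finite variance. The supremum of the gain is $4$ over those with increasing failure rate, and approximately $4.91$ over all of them.

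Several ingredients have precedents. Decreasing chunk sizes are standard in loop scheduling \cite{Hummel92}, and concentrating more and more processors on the surviving tasks is a familiar source of iterated logarithms \cite{Gil91}. Our reduction to a single point of the packet is in the spirit of Whittle's relaxation \cite{Whittle88}. The resulting problem resembles the choice of replica start times for one task in \cite{Wang14}, with a different cost and with variable sizes. The constant $\tau$ is the known MDS constant of \cite{Lee18}.

\section{System Model and Age Metric} \label{model}

A source sends updates to a computation unit (CU), which has a master node and $n$ workers. Transmission delays are i.i.d.\ exponential with fixed rate $\lambda$. Communication inside the CU and delivery of the result to the source are instantaneous. The source generates and sends a new update when it receives the previous result. This is the setting of \cite[footnote 1]{BU19}. Section~\ref{age} also covers the zero-wait source of \cite{BU19}.

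As in \cite{Lee18,BU19}, runtimes are scaled versions of a mother runtime $X$ with distribution function $F$ and tail $\bar F=1-F$. For each update, the workers draw independent copies $X_1,\ldots,X_n$ of $X$, unknown to the master node. A subpacket that forms a fraction $p$ of the packet and is given to worker $i$ at time $s$ returns at time $s+pX_i$. We call $F$ \emph{admissible} if $E[X^2]<\infty$ and $X\ge c$ for some constant $c>0$. The main example is the shifted exponential distribution with parameters $c,\mu>0$, for which $\bar F(x)=e^{-\mu(x-c)^+}$.

We identify the packet with $[0,1)$. An uncoded subpacket is a finite union $A$ of half-open intervals, and its size is its length $|A|>0$. In an \emph{adaptive repetition scheme}, the master node makes a plan of future assignments when the packet arrives, and may revise it whenever a result returns. Plans may depend measurably on all earlier observations for this update and on private randomness. The service time $S$ is the first time at which the returned subpackets cover $[0,1)$. Outstanding work is then discarded, and the same scheme is used for the next update.

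An \emph{adaptive coded scheme} is defined in the same way, except that subpackets may be coded. For the converse we assume only that decoding requires returned subpackets of total size at least one. This class includes the MDS coded schemes and all adaptive repetition schemes.

In both classes, each worker receives at most one subpacket per update, whether or not it finishes it. This is load $\ell=1$ in \cite{BU19}. For larger loads, \cite{BU19} assumes that a worker keeps its speed throughout an update, and feedback then makes coding unnecessary. Indeed, an arbitrarily short first subpacket reveals $X_i$, and a second one of size proportional to $1/X_i$ approaches the work conservation bound $S\ge1/\sum_iX_i^{-1}$; cf.\ \cite{Attia17,Mallick18}.

The age at time $t$ is the time elapsed since the generation of the latest update whose result has reached the source. We denote its long term time average by $\Delta$. Logarithms are natural unless a base is shown.

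\section{Age of Adaptive Task Distribution Algorithms} \label{age}

Let $Z$ be a transmission delay, independent of $S$. The average age is \cite[eq.~(7)]{BU19}
\begin{align}
\Delta=\frac1\lambda+E[S]+\frac{E[(S+Z)^2]}{2E[S+Z]}
=\frac2\lambda+E[S]+\frac{E[S^2]}{2(E[S]+\frac1\lambda)}. \label{avg}
\end{align}
We say that a class of schemes has \emph{service threshold} $t_n$, where $0<t_n\to0$, if the following hold for every $\varepsilon\in(0,1)$:
\begin{itemize}
\item $P(S\le(1-\varepsilon)t_n)\to0$ uniformly over the class.
\item For all large $n$, some scheme in the class has $E[S^2]\le(1+\varepsilon)^2t_n^2$.
\end{itemize}
By (\ref{avg}), the infimum of the age over such a class is $\frac2\lambda+(1+o(1))t_n$.\footnote{With a zero-wait source and dropping at the CU, the next accepted packet is already in transit when a service ends, and has been so for a time distributed as $\min(S,Z)$. This adds $E[\min(S,Z)]=(1-E[e^{-\lambda S}])/\lambda$ to (\ref{avg}), a term that does not appear in \cite{BU19}. The two threshold conditions then give the minimum age $\frac2\lambda+(2+o(1))t_n$. Hence every excess age below doubles, and all ratios are unchanged.} We now find the thresholds of three classes.

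\subsection{Coded Schemes with Feedback}

For admissible $F$, define
\begin{align}
\tau(F)=\min_{x\ge c}\frac{x}{F(x)}.
\end{align}
The minimum exists because $F(x)/x$ is upper semicontinuous and vanishes at infinity. Throughout, $x_0$ is a minimizer and $\alpha=F(x_0)$. The first theorem extends the benchmark of \cite{Lee18} to schemes with feedback, using the expected return argument of \cite{Reisizadeh19}.

\begin{theorem} \label{thm:cod}
For admissible $F$, adaptive coded schemes have service threshold $\tau(F)/n$, and hence minimum age $\Delta_{cod}=\frac2\lambda+\frac{\tau(F)+o(1)}{n}$. MDS codes without feedback attain this value.
\end{theorem}

\begin{Proof}
Let $T=\theta/n$ with $0<\theta<\tau(F)$, and number the workers in the order of assignment. The $i$th size $p_i$, taken to be zero if there is no $i$th assignment, is determined by $X_1,\ldots,X_{i-1}$ and the private randomness. Hence $Y_i=p_i\mathbf 1\{p_iX_i\le T\}$ lies in $[0,T/c]$ and has conditional mean at most $T/\tau(F)$. The event $S\le T$ requires $\sum_iY_i\ge1$, which has probability $e^{-\Omega(n)}$ by the Azuma--Hoeffding inequality.

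Conversely, an $(n,k)$-MDS code with $k=\lceil(1-\varepsilon)\alpha n\rceil$ has $S=X_{k:n}/k$, where $X_{k:n}$ is the $k$th smallest runtime. If $X_{k:n}>x_0$, then for each $i$ fewer than $k$ of the runtimes other than $X_i$ are at most $x_0$. The latter event is independent of $X_i$ and has probability $e^{-\Omega(n)}$. Since $X_{k:n}^2\le\sum_iX_i^2$, we get $E[X_{k:n}^2]\le x_0^2+nE[X^2]e^{-\Omega(n)}$. Dividing by $k^2$ and letting $\varepsilon\to0$ completes the proof.
\end{Proof}

\subsection{Repetition with a Fixed Number of Rounds}

An adaptive repetition scheme has $r$ \emph{rounds} if it makes assignments at no more than $r$ instants, which it may choose adaptively. The repetition codes of \cite{BU19} have one round. Put $L_0=n$ and $L_{j+1}=\log L_j$.

\begin{theorem} \label{thm:rounds}
For shifted exponential runtimes and fixed $r\ge1$, adaptive repetition schemes with $r$ rounds have service threshold $\frac{L_r}{\mu n}$, and hence minimum age $\frac2\lambda+(1+o(1))\frac{L_r}{\mu n}$.
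\end{theorem}

\begin{Proof}
Fix $\varepsilon\in(0,\frac12)$. For achievability, split the packet into $k=\lceil(1-\varepsilon)n\rceil$ equal pieces and give each to one worker. For $r=1$ this suffices, since $E[X_{k:k}^2]\sim(\log n)^2/\mu^2$.

For $r\ge2$, let the first round last $(c+(1+\varepsilon)L_r/\mu)/k$. In round $j+1$, for $1\le j<r$, give each unfinished piece to $\lceil(1+\varepsilon)L_{r-j}\rceil$ new workers and wait $(c+1/\mu)/k$. Each of these workers fails to return in time with probability $e^{-1}$. With an unlimited supply of workers, the pieces evolve independently, and each is unfinished after round $j$ with probability at most $L_{r-j}^{-1-\varepsilon}$.

Apply Chebyshev's inequality for $j<r$ and the union bound for $j=r$. Outside an event $B$ of probability $O(n^{-\varepsilon})$, at most $2nL_{r-j}^{-1-\varepsilon}$ pieces remain after each round $j<r$, and none remains after round $r$. In that case the later rounds use $o(n)$ workers and $S\le((1+\varepsilon)L_r/\mu+O(1))/k$. The actual scheme stops assigning if it runs out of workers. The first round always guarantees $S\le X_{k:k}/k$, and $E[X_{k:k}^4]=O(\log^4n)$. Thus $E[S^2\mathbf 1_B]=o(n^{-2})$ by the Cauchy--Schwarz inequality.

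For the converse, put $\theta=(1-\varepsilon)L_r/\mu$ and $T=\theta/n$, and condition on the private randomness. Let $U_j$ be the set of points that lie in no subpacket $A$ of the first $j$ rounds whose worker $i$ has $|A|X_i\le T$. If $S\le T$, then $U_r$ is empty. Define
\begin{align}
z_0=1,\qquad z_{j+1}=\frac{4z_j}{\varepsilon}\exp\left((1-\varepsilon^2)L_rz_j\right).
\end{align}
We show that $|U_j|\ge1/z_j$ for all $j\le r$ with probability tending to one.

Condition on the runtimes in the first $j$ rounds, and suppose that $|U_j|\ge1/z_j$. The subpackets of round $j+1$ are now determined, and their runtimes are i.i.d. Those larger than $T/c$ do not affect $U_{j+1}$, and we omit them. For a point $\omega$, let $\gamma(\omega)=\sum_{A\ni\omega}T/|A|$, summed over this round. Then $\int_0^1\gamma\le nT=\theta$. With $\kappa=(1+\varepsilon)\theta z_j$, Markov's inequality shows that $Q=\{\omega\in U_j:\gamma(\omega)\le\kappa\}$ has length at least $\varepsilon/(2z_j)$.

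Each point of $Q$ remains in $U_{j+1}$ with probability at least $e^{-\mu\kappa}$, so $Y=|Q\cap U_{j+1}|$ has $E[Y]\ge2/z_{j+1}$. Each such point also lies in at most $\kappa/c$ subpackets, whose union has length at most $\kappa T/c^2$. Points that share no subpacket behave independently, so $Var[Y]\le E[Y]\kappa T/c^2$. Therefore,
\begin{align}
P\left(|U_{j+1}|<\frac1{z_{j+1}}\right)\le\frac{4Var[Y]}{E[Y]^2}\le\frac{2z_{j+1}\kappa T}{c^2}. \label{step}
\end{align}
Finally, $z_j=O(L_{r-j}^{1-\varepsilon^2})$ for $1\le j\le r$. This is immediate for $j=1$. If it holds for some $j<r$, then $L_rz_j=o(L_{r-j})$, and so $z_{j+1}=L_{r-j-1}^{o(1)}$. Each of the $r$ bounds in (\ref{step}) is thus $O(n^{-\varepsilon^2}\log^3n)$.
\end{Proof}

One extra round replaces $\log n$ by $\log\log n$, but no fixed number of rounds reaches order $\frac1n$. Next, we remove the limit on the rounds.

\subsection{Fully Adaptive Repetition}

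We first describe a scheme as seen by one point of the packet. Fix a deadline $T$ and use it as the unit of time. A subpacket $A$ started at time $s$ returns at time $s+X/g$, where $g=T/|A|$. If every point of $A$ is charged $g$, the total charge is $T$, whatever the size of $A$. Thus $n$ workers correspond to an average charge of $nT$ per point.

A \emph{schedule} $\pi$ is a finite list of \emph{copies} $(s_j,g_j)$ with $s_j\in[0,1]$ and $g_j>0$. Define
\begin{align}
G_\pi(t)=\prod_j\bar F\big(g_j(t-s_j)\big),\qquad C(\pi)=\sum_jg_jG_\pi(s_j). \label{GC}
\end{align}
Here $G_\pi(t)$ is the probability that the point is unfinished at time $t$. The cost $C(\pi)$ is its expected charge when each copy is started only if the point is still unfinished. With a penalty $\Lambda>0$ for missing the deadline, let
\begin{align}
v_F(\Lambda)=\inf_\pi\big\{C(\pi)+\Lambda G_\pi(1)\big\},\qquad V(F)=\sup_{\Lambda>0}v_F(\Lambda). \label{V}
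\end{align}

\begin{theorem} \label{thm:rep}
For admissible $F$, adaptive repetition schemes have service threshold $V(F)/n$, and hence minimum age $\Delta_{rep}=\frac2\lambda+\frac{V(F)+o(1)}{n}$.
\end{theorem}

The theorem follows from the next two lemmas. The explicit schedule leading to (\ref{Kupper}) below shows that $V(F)$ is finite, and Lemma~\ref{lem:ach} together with Theorem~\ref{thm:cod} shows that $V(F)\ge\tau(F)>0$.

\begin{lemma} \label{lem:conv}
Let $F$ be admissible and $0<\theta<V(F)$. Then $P(S\le\theta/n)=O(1/n)$, uniformly over all adaptive repetition schemes.
\end{lemma}

\begin{Proof}
We first make the runtimes discrete. Choose $\Lambda,\eta>0$ with $v_F(\Lambda)>(1+\eta)\theta$. Let $X^-$ be $X$ rounded down to the grid $\{c(1+\eta)^k:k\ge0\}$, and let $F^-$ be its distribution. Since $X\le(1+\eta)X^-$, multiplying every $g_j$ in a schedule by $1+\eta$ shows that $v_F(\Lambda)\le(1+\eta)v_{F^-}(\Lambda)$. Hence $v=v_{F^-}(\Lambda)$ exceeds $\theta$.

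A master node facing $F^-$ can simulate any scheme for $F$ and finish no later. When a result reveals $X_i^-$, it draws $X_i$ from the conditional distribution and withholds the result from the simulated scheme until the corresponding time. It therefore suffices to consider $F^-$, which we use in (\ref{GC}) for the rest of the proof. After conditioning on the private randomness, we may also assume that the scheme is deterministic.

Take $T=\theta/n$ as the unit of time. Subpackets larger than $T/c$ cannot return by time $1$, and we omit them. Every other subpacket has finitely many possible return times in $[0,1]$. At each of them, if it is still outstanding, we decide whether it returns by tossing a coin with the appropriate conditional probability. Simultaneous tosses are made in a fixed order, before any assignment at that time. The run up to time $1$ thus consists of clock advances, assignments and tosses. Every run has finitely many steps and branches only at tosses, so the tree of all runs is finite.

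Consider any stage of the run, with the clock at $t$. For a point $\omega$ and $t'\in[t,1]$, let $R_\omega(t')$ be the conditional probability that no subpacket assigned so far that contains $\omega$ has returned by time $t'$. In particular, $R_\omega=0$ if $\omega$ is finished. Define the remaining cost
\begin{align}
W_\omega=\inf_\pi\Big\{\sum_jg_jR_\omega(s_j)G_\pi(s_j)+\Lambda R_\omega(1)G_\pi(1)\Big\}, \label{W}
\end{align}
where all start times of $\pi$ lie in $[t,1]$. This is a step function of $\omega$, and the empty schedule gives $0\le W_\omega\le\Lambda$. Let $N$ be the number of assignments so far, and put
\begin{align}
\Phi=TN+\int_0^1W_\omega\,d\omega.
\end{align}
Initially $\Phi=v$. We examine the three kinds of steps.

A clock advance leaves $R_\omega$ unchanged on the remaining interval and restricts the infimum in (\ref{W}). Hence it does not decrease $\Phi$.

An assignment of $A$, with $g=T/|A|$, changes $W_\omega$ only for $\omega\in A$. Adding the copy $(t,g)$ to a schedule available after the step gives a schedule available before it, whose value in (\ref{W}) is larger by $gR_\omega(t)\le g$. The integral therefore falls by at most $g|A|=T$, while $TN$ rises by $T$. Again $\Phi$ does not decrease.

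A toss for $A$, with success probability $h$, also changes $W_\omega$ only for $\omega\in A$. If $h=1$, these values are already zero. Otherwise, success sets $R_\omega$ to zero, and failure divides $R_\omega$ by $1-h$ on all of $[t,1]$. By (\ref{W}), the same happens to $W_\omega$. Let $w\le\Lambda T/c$ be the value of $\int_AW_\omega\,d\omega$ after a failure. Then $\Phi$ changes by $-(1-h)w$ on success and by $hw$ on failure. This change has conditional mean zero and conditional variance at most $h(\Lambda T/c)^2$.

Let $M$ be the sum of the changes of $\Phi$ over all tosses. The sum of the success probabilities has the same expectation as the number of successes, which is at most $n$. By orthogonality of martingale increments, $E[M^2]\le n(\Lambda T/c)^2$. At the end of the run, $\Phi\ge v+M$. If the deadline is met, then every $W_\omega$ is zero and $\Phi\le nT=\theta$. Consequently,
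\begin{align}
P(S\le\theta/n)\le P(M\le\theta-v)\le\frac{\Lambda^2\theta^2}{c^2(v-\theta)^2\,n},
\end{align}
and this bound does not depend on the scheme.
\end{Proof}

\begin{lemma} \label{lem:ach}
Let $F$ be admissible and $\theta'>V(F)$. For all large $n$, some adaptive repetition scheme has $E[S^2]\le(\theta'/n)^2$.
\end{lemma}

\begin{Proof}
Fix $\theta\in(V(F),\theta')$ and $\varepsilon,\delta\in(0,\frac14)$. Taking $\Lambda=\theta/\delta$ in (\ref{V}) gives a schedule $\pi$ with $C(\pi)\le\theta$ and $G_\pi(1)\le\delta$. Put $T=\frac{\theta}{(1-3\varepsilon)n}$. The scheme has three phases.

The first phase follows $\pi$ until time $T$. Divide the packet into $b=\lceil\sqrt n\rceil$ equal blocks. For each copy $j$, at time $s_jT$, cut the unfinished part of each block into pieces of size $T/g_j$ and give each piece to an unused worker. The last piece of a block is padded to full size, and results on the padding are ignored.

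Suppose for now that workers are unlimited. The pieces containing a fixed point have independent fresh runtimes, so the point is unfinished at time $tT$ with probability $G_\pi(t)$. The total unfinished length $u(t)$ at that time therefore has mean $G_\pi(t)$. It is a sum of $b$ independent variables in $[0,1/b]$, one for each block. The number of workers used is at most
\begin{align}
\frac1T\sum_jg_ju(s_j)+O(\sqrt n),
\end{align}
and the first term has mean $C(\pi)/T\le(1-3\varepsilon)n$. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt n)}$, this phase uses at most $(1-2\varepsilon)n$ workers and ends with $u(1)\le2\delta$.

The second phase shrinks the remainder. Choose $x_1$ with $F(x_1)\ge\frac{15}{16}$. In round $i=1,\ldots,\lfloor\frac12\log_2n\rfloor$, split the unfinished part equally among $n_i=\lfloor\varepsilon n2^{-i}\rfloor$ unused workers, and wait for $x_1$ times the piece size. Since $n_i\ge\lfloor\varepsilon\sqrt n\rfloor$, every round leaves at most $\frac18$ of its pieces unfinished, except with probability $e^{-\Omega(\sqrt n)}$. The phase then uses at most $\varepsilon n$ workers and leaves length at most $8n^{-3/2}$. For large $n$, its duration is at most
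\begin{align}
\sum_{i\ge1}\frac{2\delta\,8^{1-i}x_1}{\varepsilon n2^{-i-1}}\le\frac{11x_1\delta}{\varepsilon n}.
\end{align}

The third phase gives everything still unfinished to one reserved worker. The master node moves to it immediately if the first phase is about to exceed $(1-2\varepsilon)n$ workers, or if one of the above bounds on the unfinished part fails. Call this event $B$, so that $P(B)=e^{-\Omega(\sqrt n)}$. For large $n$, at most $n$ workers are used, and
\begin{align}
S\le T+\frac{11x_1\delta}{\varepsilon n}+\big(8n^{-3/2}+\mathbf 1_B\big)X,
\end{align}
where the runtime $X$ of the reserved worker is independent of $B$. By Minkowski's inequality, $\limsup_nn\sqrt{E[S^2]}\le\frac{\theta}{1-3\varepsilon}+\frac{11x_1\delta}{\varepsilon}$. This is below $\theta'$ when $\varepsilon$, and then $\delta$, are small enough.
\end{Proof}

\section{Optimizing Age by Schedule Selection} \label{opt}

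Theorem~\ref{thm:rep} reduces age minimization to the choice of a schedule. We first solve this problem for shifted exponential runtimes, and then bound it for general runtimes. We drop the subscript of $G_\pi$ when the schedule is clear. Both lower bounds use the following consequence of the Cauchy--Schwarz inequality: for $\beta>0$,
\begin{align}
C(\pi)\ge\beta\big(1-\sqrt{G(1)}\big)^2\quad\Longrightarrow\quad C(\pi)+\Lambda G(1)\ge\Big(\frac1\beta+\frac1\Lambda\Big)^{-1}. \label{pen}
\end{align}

\subsection{Shifted Exponential Runtimes}

\begin{theorem} \label{thm:sexp}
For the shifted exponential distribution with parameters $c,\mu>0$,
\begin{align}
V(F)=\min_{y>0}\left(c+\frac y\mu\right)\coth\frac y4=\frac4\mu\cosh^2\frac{y^*}{4}, \label{closed}
\end{align}
where $y^*$ is the unique positive solution of $2\sinh\frac y2-y=c\mu$.
\end{theorem}

\begin{Proof}
The derivative of the function being minimized has the sign of $2\sinh\frac y2-y-c\mu$, which increases from $-c\mu$ to infinity. This gives the second equality. Denote the minimum by $V_0$.

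For the upper bound, fix $y>0$ and put $\rho=e^{-y/2}$ and $x=c+y/\mu$. Use the copies $j=0,\ldots,m-1$ given by
\begin{align}
s_j=1-\rho^j,\qquad g_0=\frac{x}{1-\rho},\qquad g_j=x\rho^{-j}\quad(j\ge1). \label{sched}
\end{align}
These satisfy $(g_0+\cdots+g_i)(s_{i+1}-s_i)=x$ for every $i$. Hence, for $j\le m$,
\begin{align}
-\log G(s_j)\ge\mu\sum_{i<j}\big(g_i(s_j-s_i)-c\big)=\mu j(x-c)=jy.
\end{align}
It follows that $G(1)\le\rho^{2m}$ and
\begin{align}
C(\pi)\le\frac{x}{1-\rho}+x\sum_{j\ge1}\rho^j=x\,\frac{1+\rho}{1-\rho}=x\coth\frac y4.
\end{align}
Letting $m\to\infty$ for each $\Lambda$ gives $V(F)\le V_0$.

For the lower bound, fix $\Lambda$ and take any schedule, ordered by start time. Copy $j$ contributes $\mu(g_j(t-s_j)-c)^+$ to $-\log G(t)$, which is zero until its \emph{activation time} $a_j=s_j+c/g_j$. We claim that, without increasing $C(\pi)+\Lambda G(1)$, we may assume
\begin{align}
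s_0<a_0\le s_1<a_1\le\cdots\le s_{m-1}<a_{m-1}\le1. \label{chain}
\end{align}

A copy with $a_j>1$ can simply be deleted. Suppose that there is no such copy and that (\ref{chain}) fails. Let $j$ be the largest index for which some $i<j$ has $a_i>s_j$. Replace copies $i$ and $j$ by the single copy $(s_j,g_i+g_j)$. This leaves $G$ unchanged on $[0,s_j]$, and the new copy costs $(g_i+g_j)G(s_j)\le g_iG(s_i)+g_jG(s_j)$.

The only other relevant times are $t=1$ and $t=s_k$ with $k>j$. All of them are at least $\max(a_i,a_j)$, by our assumption and the choice of $j$. At each of them, the replacement raises $-\log G(t)$ by
\begin{align}
\mu\big(c-g_i(s_j-s_i)\big)=\mu g_i(a_i-s_j)>0.
\end{align}
Thus the objective does not increase. Every deletion or replacement reduces the number of copies, so the process ends, which proves the claim.

Now assume (\ref{chain}), and put $s_m=1$, $d_j=s_{j+1}-s_j$, $h_j=g_0+\cdots+g_j$ and $G_j=G(s_j)$. Then $G_0=1$ and
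\begin{align}
y_j:=\log\frac{G_j}{G_{j+1}}=\mu(h_jd_j-c)\ge0.
\end{align}
If $y_j>0$, then $G_j-G_{j+1}=\coth(\frac{y_j}{4})(\sqrt{G_j}-\sqrt{G_{j+1}})^2$. Since $h_jd_j=c+y_j/\mu$, we obtain
\begin{align}
h_jd_j(G_j-G_{j+1})\ge V_0\big(\sqrt{G_j}-\sqrt{G_{j+1}}\big)^2,
\end{align}
which also holds when $y_j=0$. Summation by parts and the Cauchy--Schwarz inequality, with $\sum_jd_j\le1$, give
\begin{align}
C(\pi)\ge\sum_{j<m}h_j(G_j-G_{j+1})\ge V_0\sum_{j<m}\frac{(\sqrt{G_j}-\sqrt{G_{j+1}})^2}{d_j}\ge V_0\big(1-\sqrt{G(1)}\big)^2.
\end{align}
By (\ref{pen}), $v_F(\Lambda)\ge(1/V_0+1/\Lambda)^{-1}$. Letting $\Lambda\to\infty$ completes the proof.
\end{Proof}

In the schedule (\ref{sched}), each round multiplies the remaining time by $\rho$ and the unfinished fraction of the packet by $\rho^2$. Earlier copies keep running throughout.

\subsection{The Largest Gain of Coding}

By Theorems~\ref{thm:cod} and~\ref{thm:rep}, the asymptotic gain of coding in excess age is
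\begin{align}
\Gamma(F)=\lim_{n\to\infty}\frac{\Delta_{rep}-\frac2\lambda}{\Delta_{cod}-\frac2\lambda}=\frac{V(F)}{\tau(F)}.
\end{align}
We say that $F$ has increasing failure rate if $\Psi=-\log\bar F$, with values in $[0,\infty]$, is convex on the real line. Shifted exponential distributions have this property. Recall that $\alpha=F(x_0)$ is the asymptotically optimal MDS code rate.

\begin{theorem} \label{thm:four}
If $F$ is admissible and has increasing failure rate, then
\begin{align}
\Gamma(F)\le\big(1+\sqrt{1-\alpha}\big)^2<4.
\end{align}
For shifted exponential distributions, $\Gamma(F)>1$, and $\Gamma(F)\to4$ as $c\mu\to0$.
\end{theorem}

\begin{Proof}
If $\alpha=1$, the single copy $(0,x_0)$ has $G(1)=0$ and cost $x_0=\tau(F)$, so $\Gamma(F)\le1$. Suppose that $\alpha<1$. Then $\Psi$ is finite near $x_0$. Since $x_0$ maximizes $F(x)/x$, the one-sided derivatives satisfy
\begin{align}
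(1-\alpha)\Psi'_+(x_0)\le\frac{\alpha}{x_0}\le(1-\alpha)\Psi'_-(x_0).
\end{align}
By convexity, both derivatives equal $\mu_0=\frac{\alpha}{(1-\alpha)x_0}$. Put $y=-\log(1-\alpha)$ and $c_0=x_0-y/\mu_0$. We have $c_0>0$, because $y<e^y-1=\mu_0x_0$.

The tangent at $x_0$ gives $\Psi(x)\ge\mu_0(x-c_0)^+$. Thus $\bar F$ lies below the shifted exponential tail with parameters $(c_0,\mu_0)$. Both quantities in (\ref{GC}) are monotone in $\bar F$, so Theorem~\ref{thm:sexp} yields
\begin{align}
V(F)\le x_0\coth\frac y4=x_0\frac{(1+e^{-y/2})^2}{1-e^{-y}}=\tau(F)\big(1+\sqrt{1-\alpha}\big)^2.
\end{align}
For a shifted exponential distribution, $V$ and $\tau$ are given by (\ref{intro}). Evaluating both objectives at $y^*$ shows that $\Gamma(F)\ge(1+e^{-y^*/2})^2>1$. Finally, $y^*\to0$ as $c\mu\to0$.
\end{Proof}

Here $n\to\infty$ is taken before $c\mu\to0$. The order matters: for $c=0$, giving the whole packet to every worker already achieves $E[S]=\frac1{\mu n}$.

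Without increasing failure rate, the gain can exceed $4$. Define
\begin{align}
K=\min_{y>0}\frac{y}{(1-e^{-y/2})^2}\approx4.9108. \label{K}
\end{align}
The minimizer $y_0\approx2.5129$ is the positive solution of $e^{y/2}=1+y$. In particular, $y_0>2$.

\begin{theorem} \label{thm:K}
The supremum of $\Gamma(F)$ over all admissible distributions $F$ equals $K$.
\end{theorem}

\begin{Proof}
For the upper bound, the case $\alpha=1$ is settled by a single copy, as before. Otherwise, put $a=-\log(1-\alpha)$ and $m=\lceil y_0/a\rceil$. Using $y_0>2$ and then $\tanh\frac a2\le\frac a2$, we have
\begin{align}
m\alpha\le y_0\Big(\frac1a+\frac12\Big)(1-e^{-a})\le y_0.
\end{align}
Let $\rho=e^{-y_0/2}$. At each time $s_j=1-\rho^j$, for $0\le j<J$, start $m$ copies with $g=x_0/(s_{j+1}-s_j)$. All $m$ miss time $s_{j+1}$ with probability $(1-\alpha)^m\le\rho^2$. Hence $G(s_j)\le\rho^{2j}$, $G(1)\le\rho^{2J}$, and
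\begin{align}
C(\pi)\le\sum_{j\ge0}\frac{mx_0\rho^{2j}}{(1-\rho)\rho^j}=\frac{m\alpha}{(1-\rho)^2}\,\tau(F)\le K\tau(F). \label{Kupper}
\end{align}
Letting $J\to\infty$ gives $V(F)\le K\tau(F)$.

For the lower bound, let $X=1$ with probability $q\in(0,1)$, and $X=q^{-2}$ otherwise. Then $\tau(F)=1/q$. Put $a=-\log(1-q)$ and $\Lambda=q^{-2}$, and take any schedule. If some copy has $g_j\ge\Lambda$, choose the earliest such copy and delete all copies that start at or after $s_j$. The new penalty is at most $\Lambda G(s_j)\le g_jG(s_j)$, so the objective does not increase. We may thus assume that every $g_j<\Lambda$. A copy can then return by the deadline only at time $t_j=s_j+1/g_j$, and
\begin{align}
G(t)=\exp\big(-a\,\#\{j:t_j\le t\}\big),\qquad0\le t\le1.
\end{align}

We partition time backwards, starting from $b_0=1$. While $G(b_i)<1$, choose a copy of least cost $g_jG(s_j)$ among those with $t_j\le b_i$, and let $b_{i+1}$ be its start time. The chosen copy has $t_j\in(b_{i+1},b_i]$, so the process ends at some $b_I$ with $G(b_I)=1$.

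Put $\xi_i=\log(G(b_{i+1})/G(b_i))>0$. Exactly $\xi_i/a$ copies have $t_j\in(b_{i+1},b_i]$. Each costs at least as much as the chosen one, and hence at least $G(b_{i+1})/(b_i-b_{i+1})$. By (\ref{K}) and the Cauchy--Schwarz inequality,
\begin{align}
C(\pi)\ge\frac1a\sum_{i<I}\frac{\xi_iG(b_{i+1})}{b_i-b_{i+1}}
\ge\frac Ka\sum_{i<I}\frac{\big(\sqrt{G(b_{i+1})}-\sqrt{G(b_i)}\big)^2}{b_i-b_{i+1}}
\ge\frac Ka\big(1-\sqrt{G(1)}\big)^2.
\end{align}
Now (\ref{pen}) gives $\Gamma(F)\ge q\,v_F(\Lambda)\ge q/(a/K+q^2)$, which tends to $K$ as $q\to0$.
\end{Proof}

\section{Numerical Results}

Table~\ref{tab} evaluates the closed forms in (\ref{intro}) for the three parameter choices used in \cite{BU19}. The gain of coding grows as straggling becomes more severe, i.e., as $c\mu$ decreases.

\begin{table}[h]
\centering
\caption{Asymptotic constants for shifted exponential runtimes with $c=1$.}
\label{tab}
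\begin{tabular}{c|cc|cc|c}
$\mu$ & $\alpha$ & $\tau$ & $y^*$ & $V$ & $\Gamma$\\ \hline
$1$ & $0.682$ & $3.146$ & $2.79$ & $6.288$ & $2.00$\\
$0.5$ & $0.576$ & $4.715$ & $2.24$ & $10.79$ & $2.29$\\
$0.01$ & $0.129$ & $114.8$ & $0.62$ & $409.7$ & $3.57$
\end{tabular}
\end{table}

For $c=\mu=1$, the schedule (\ref{sched}) with $y=y^*$ has $\rho\approx0.25$. It starts about $80\%$ of the workers immediately, $15\%$ after $75\%$ of the service time, and $4\%$ after $94\%$ of it. These values are limits as $n\to\infty$, and they do not imply an improvement for small clusters. For the same parameters, the uncoded scheme has $nE[S]=1+\sum_{j=1}^n\frac1j$, which exceeds $V$ only for $n\ge111$.

\section{Conclusions}

We have found the asymptotically minimum age of adaptive repetition for divisible updates, with instantaneous feedback and one subpacket per worker. For shifted exponential runtimes, feedback lowers the excess age of repetition from order $\frac{\log n}{n}$ to $\frac{V+o(1)}{n}$, with $V$ given by (\ref{closed}), while it leaves that of MDS coding unchanged to first order. Reaching order $\frac1n$ in this case takes an unbounded number of rounds. Over admissible runtime distributions, the supremum of the remaining gain of coding is $4$ under increasing failure rate and $K\approx4.91$ in general. Our results do not cover a fixed overhead per assignment or a delay in the feedback, either of which would limit the use of the short final rounds.

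\end{document}
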